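\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\homo}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lfs}{\mathrm{lfs}}
\newcommand{\wlfs}{\mathrm{wlfs}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diam}{diam}

\title{Tight Bounds on Betti Numbers for\\ Adaptively Sparsified Data on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample of a manifold can be thinned to its \emph{lean feature size} and still
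carry a complex of linear size that gives the homology. We ask how far this can
be pushed toward the larger \emph{weak local feature size}, the distance to the
critical points of the distance function. The intermediate levels are measured
by the distance $\wlfs_\mu$ to the $\mu$-critical points, $0<\mu\le\frac12$.
Fix $k\ge3$ and $0<\eps\le\frac12$. We show that a closed smooth manifold in
$\R^k$ with an $N$-point sample that is $\eps$-dense with respect to $\wlfs_\mu$
has total Betti number $O(N\mu^{-(k-2)/2})$. We construct connected
hypersurfaces that attain this bound, up to a constant factor, whenever $N$
exceeds a constant multiple of $\log(1/\mu)$. Below that threshold, and in
particular for $\mu=0$, the largest total Betti number is $2^{\Theta(N)}$.
It follows that, for any fixed sparsity constant, there are surfaces in $\R^3$
on which no sample thinned to the weak local feature size carries a simplicial
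complex with the right first Betti number.
\end{abstract}

\section{Introduction}

A common way to infer the topology of a sampled space is to discard most of the
sample and to build a complex on what remains. The discarding is most effective
when it is adaptive, so that few points are kept where the space is simple. Two
questions then arise. One is which notion of feature size should decide how many
points are kept. The other is how much topology is left for each surviving point
to account for, since a complex needs at least one simplex for every independent
homology class that it reports.

Dey, Dong and Wang~\cite{DDW} answer the first question with the lean feature
size. Up to constants it lies between the local feature size $\lfs$ of Amenta
and Bern~\cite{AB} and the weak local feature size $\wlfs$. Their algorithm
\textsc{Lean} thins a dense sample to this level, and \textsc{LeanTopo} recovers
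the homology from two Rips-like complexes on the result. They name $\lfs$ and
$\wlfs$ as the functions to which one would ideally sparsify, and they read the
upper bound by $\wlfs$ as an informal sign that the sample has been thinned about
as far as topology permits.

In this paper, we answer the second question on the whole range between their
algorithm and $\wlfs$. Let $\wlfs_\mu$ be the distance to the set where the
gradient of the distance function has length at most $\mu$. The output of
\textsc{Lean} is dense with respect to $\wlfs_{1/2}$. Decreasing $\mu$ allows
smaller samples, and $\wlfs_0=\wlfs$. Fix an ambient dimension $k\ge3$ and a
density $0<\eps\le\frac12$. For $0\le\mu\le\frac12$, let $B(N,\mu)$ be the largest
total Betti number of a closed smooth manifold in $\R^k$ that has an $\eps$-dense
sample with respect to $\wlfs_\mu$ of at most $N$ points. We prove that, for a
constant $A=A(k,\eps)$ and all $N\ge A$,
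\begin{equation}\label{eq:main}
B(N,\mu)=
\begin{cases}
\Theta\big(N\mu^{-(k-2)/2}\big) & \text{if } N\ge A\log(1/\mu),\\[2pt]
2^{\Theta(N)} & \text{otherwise, including } \mu=0.
\end{cases}
\end{equation}
For surfaces in $\R^3$, the first line says that the largest genus is of order
$N/\sqrt\mu$. Thus the homology per sample point stays bounded exactly when $\mu$
stays away from zero.

The dependence on $\mu$ is caused by adaptivity. A sample that is sufficiently
dense relative to the \emph{global} weak feature size determines the
homology~\cite{CL,CEH}. The Betti numbers are then $O(N)$, because only linearly
many classes of a \v{C}ech filtration survive a change of scale by a fixed
factor~\cite{She,EKK}. The $\mu$-critical points come from Chazal, Cohen-Steiner
and Lieutier~\cite{CCL}. Buchet et al.~\cite{BDWW} list local versions of the weak
feature size, with and without $\mu$, beside the lean feature size as measures of
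adaptive density. Cavanna and Sheehy~\cite{CS} extend the inference
of~\cite{DDW} under a hypothesis on the critical values of a different distance
function, that of an adaptive metric. Di Rocco et al.~\cite{DEEGH} compare the
method of~\cite{DDW} experimentally with subsampling by computed local feature
sizes. To our knowledge, neither line of~\eqref{eq:main} has appeared before.

For the upper bound we count topological changes of size at least $\mu$ in the
sublevel sets of the distance function. On a $k$-dimensional cube, the general
bounds for such counts are of order $\mu^{-k}$ for Lipschitz
functions~\cite{CEHM} and $\mu^{-k/2}$ for functions with bounded second
derivatives~\cite{BPPPSS}. We regularize the distance function to reach the
second class, and then save two dimensions. One is saved by moving the count to
the boundary of a neighborhood of the $\mu$-critical points, in the spirit of
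Conley's isolating neighborhoods~\cite{Con}. The other is saved by placing this
boundary at random, and using that a distance function is strongly concave across
the medial axis.

For the lower bound we place a finely corrugated sheet between two concentric
spheres. The corrugations spread from one point and grow slowly, and they open
into tunnels far from that point. The arrangement of three sheets around a
many-fold saddle is familiar from the Costa--Hoffman--Meeks surfaces~\cite{HoM}.
Its use here is that the tunnels have no $\mu$-critical point near them.

\section{Upper bound}\label{sec:upper}

Throughout, $k\ge3$ and $\X\subset\R^k$ is a compact smooth manifold of positive
dimension without boundary. It need not be connected. Homology is taken over
$\mathbb Z_2$, and $\homo$ without a subscript is the sum over all degrees. We
write $b(\X)=\rank\homo(\X)$ and $b_1(\X)=\rank\homo_1(\X)$. The letters $c,C$
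denote positive constants that depend only on $k$ and may change from line to
line.

\paragraph*{Slope, feature size, and sample density.}
Let $d(x)$ be the distance from $x$ to $\X$, and let $\Pi(x)$ be the set of points
of $\X$ nearest to $x$. The \emph{slope} at $x\notin\X$ is
\[
\sigma(x)=\frac{d(x,\conv\Pi(x))}{d(x)} .
\]
It is the length of the generalized gradient of $d$~\cite{Lie,CCL}. Equivalently,
it is the least length of a convex combination of the unit vectors $(x-y)/d(x)$,
$y\in\Pi(x)$. The point $x$ is \emph{$\mu$-critical} if $\sigma(x)\le\mu$, and
\emph{critical} if $\sigma(x)=0$.

\begin{definition}
For $0\le\mu\le\frac12$ and $x\in\X$, let $\wlfs_\mu(x)$ be the distance from $x$
to the set of $\mu$-critical points. As in~\cite{DDW}, a finite set $P\subset\X$
is \emph{$\eps$-dense} with respect to a function $\phi$ if $d(x,P)\le\eps\phi(x)$
for all $x\in\X$. It is \emph{$\eps$-sparse} if $|p-q|\ge\eps\phi(p)$ for all
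distinct $p,q\in P$.
\end{definition}

Recall that $\lfs$ is the distance to the medial axis. That set contains the
$\mu$-critical points, so $0<\lfs\le\wlfs_\mu\le\wlfs_0=\wlfs$. Our first result
is the following.

\begin{theorem}\label{thm:upper}
Let $0\le\mu\le\frac12$, and let $P\subset\X$ be a set of $N$ points that is
$\frac12$-dense with respect to $\wlfs_\mu$. Then
\begin{enumerate}
\item $b(\X)\le CN\mu^{-(k-2)/2}$ if $\mu>0$, and
\item $b(\X)\le C^N$.
\end{enumerate}
\end{theorem}

The second bound is elementary and is proved in Appendix~\ref{app}. In the rest
of this section we assume $\mu>0$ and prove the first.

\subsection{Locating the points of small slope}

We begin with a charging argument on a hierarchy of nets, of the kind used
in~\cite{HM}.

\begin{proposition}\label{prop:cover}
There are at most $7N$ pairs $(p_i,r_i)\in P\times(0,\infty)$ such that every
$\mu$-critical point $x$ satisfies $r_i\le d(x)<2r_i$ and $|x-p_i|\le4r_i$ for
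some $i$.
\end{proposition}

\begin{proof}
Choose nested sets $P_j\supseteq P_{j+1}$, $j\in\mathbb Z$, where $P_j$ is a
maximal subset of $P$ with mutual distances at least $2^j$. Let $x$ be
$\mu$-critical, with $r=d(x)\in[2^j,2^{j+1})$. A convex combination of the unit
vectors $(x-y)/r$ has length at most $\frac12$, so two of them have inner product
at most $\frac14$. The corresponding $y,y'\in\Pi(x)$ are more than $1.2r$ apart.
Since $\wlfs_\mu\le r$ at both, each has a point of $P$ within $r/2$, and hence a
point of $P_{j-4}$ within $r/2+r/16$. These two points of $P_{j-4}$ are distinct.
Both are at distance less than $2^{j+2}$ from $x$, so they cannot both belong to
$P_{j+3}$. The pairs $(p,2^j)$ with $p\in P_{j-4}\setminus P_{j+3}$ therefore
suffice, and each $p$ occurs in at most seven of them.
\end{proof}

Next we replace $d^2$ by a differentiable function. Define
\[
\Phi(z)=\max_{x\in\R^k}\big(d(x)^2-2|x-z|^2\big).
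\]
This is a regularization of Lasry--Lions type~\cite{LL}. For finite sets, the
decomposition in the next lemma underlies Edelsbrunner's mixed
complex~\cite{Ede}.

\begin{lemma}\label{lem:phi}
Every $z\in\R^k$ can be written in exactly one way as $z=\frac12(x+y)$ with
$y\in\conv\Pi(x)$. The function $\Phi$ is differentiable, its gradient is
$4$-Lipschitz, and
\[
\nabla\Phi(z)=2(x-y),\qquad d(z)^2\le\Phi(z)\le2d(z)^2,\qquad
d(z)\le d(x)\le2d(z).
\]
\end{lemma}

\begin{proof}
The function
$\Lambda(x)=\frac12(|x|^2-d(x)^2)=\max_{y\in\X}(\ip xy-\frac12|y|^2)$ is convex,
with subdifferential $\partial\Lambda(x)=\conv\Pi(x)$. We have
\[
\Phi(z)=2|z|^2-2\min_x\big(\Lambda(x)+\tfrac12|x-2z|^2\big).
\]
By Moreau's theorem~\cite{Mor}, the minimizer is the unique $x$ for which
$y:=2z-x\in\partial\Lambda(x)$, and the minimum is a differentiable function of
$2z$ with gradient $y$. Hence $\nabla\Phi(z)=4z-4y=2(x-y)$. For two such pairs,
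convexity gives $\ip{x-x'}{y-y'}\ge0$. So
$|(x-y)-(x'-y')|\le|(x+y)-(x'+y')|=2|z-z'|$, which is the Lipschitz bound.

The choice $x=z$ in the definition shows $\Phi(z)\ge d(z)^2$. The inequality
$d(x)^2\le2d(z)^2+2|x-z|^2$ shows $\Phi(z)\le2d(z)^2$. At the maximizer,
$d(x)^2\ge\Phi(z)\ge d(z)^2$, and $|x-z|=\frac12|x-y|\le\frac12d(x)$ gives
$d(x)\le2d(z)$.
\end{proof}

For each pair of Proposition~\ref{prop:cover} put
\[
A_i=\{z : |z-p_i|\le11r_i,\ d(z)\ge r_i/15\}.
\]
The next estimate is special to distance functions.

\begin{proposition}\label{prop:volume}
For every $t>0$, the set $E_t=\{z\in A_i:|\nabla\Phi(z)|\le tr_i\}$ has volume at
most $Ctr_i^k$.
\end{proposition}

\begin{proof}
Scale so that $r_i=1$. We may assume $t\le\frac1{100}$. Let
$z=\frac12(x+y)\in E_t$ as in Lemma~\ref{lem:phi}, and take $w\in\Pi(x)$. Then
$|w-y|\ge d(x)-t/2>\frac1{20}$. Let $u$ be the unit vector from $y$ toward $w$. For
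$0\le s\le\frac1{40}$ the point $y+2su$ lies in $\conv\Pi(x)$, so the lemma gives
$\nabla\Phi(z+su)=\nabla\Phi(z)-4su$. If $e$ is a unit vector with
$|e-u|\le\frac12$, the Lipschitz bound now yields
\begin{equation}\label{eq:leave}
|\nabla\Phi(z+se)|\ge4s-t-2s>t\qquad\text{for } t<s\le\tfrac1{40}.
\end{equation}
Fix a finite $\frac12$-net of the unit sphere. For $e$ in the net, let $E_{t,e}$ be
the Borel set of those $z\in E_t$ with $|\nabla\Phi(z+se)|>t$ for all
$s\in(t,\frac1{40}]$. By~\eqref{eq:leave} these sets cover $E_t$. A segment of
length $\frac1{40}$ parallel to $e$ meets $E_{t,e}$ in a set of diameter at most
$t$. Fubini's theorem finishes the proof.
\end{proof}

\subsection{Moving the count to a boundary}

Take the dyadic cubes of any orthonormal coordinate system. Whitney's
decomposition~\cite[Ch.~VI]{Ste} tiles $\R^k\setminus\X$, in a locally finite way,
by closed dyadic cubes $Q$ with $\diam Q\le d(Q,\X)\le4\diam Q$. The sides of two
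touching cubes differ by a factor of at most $4$. Let
\[
Z=\{z\notin\X:|\nabla\Phi(z)|\le\mu\,d(z)\},\qquad
Z'=\{z\notin\X:\bar B(z,d(z)/2)\cap Z\ne\emptyset\}.
\]
Let $U$ be the union of the Whitney cubes that meet $Z'$. Put
$W=\R^k\setminus\operatorname{int}U$ and $S=\partial U=U\cap W$. Then
$\X\subset W$ and $W\cap Z'=\emptyset$.

If $z=\frac12(x+y)\in Z$, then $x$ is $\mu$-critical by Lemma~\ref{lem:phi}. So
$r_i/2\le d(z)\le2r_i$ and $|z-p_i|\le5r_i$ for some $i$. Each $z'\in Z'$ then
satisfies $r_i/3\le d(z')\le4r_i$ and $|z'-p_i|\le7r_i$ for some $i$. Consequently
every cube $Q$ of $U$ has an index $i$ with
\begin{equation}\label{eq:cubes}
Q\subset A_i\qquad\text{and}\qquad r_i/15\le\diam Q\le4r_i .
\end{equation}
In particular $U$ has at most $CN$ cubes, and $\rank\homo(U,S)\le CN$.

Let $f=\log\Phi$, with $f=-\infty$ on $\X$. Put $\eta=\mu/12$ and
$a_j=a_0+j\eta$ for $j\ge0$. Here $a_0$ is so negative that $\{f<a_1\}$ misses
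$U$ and lies in a tubular neighborhood of $\X$. For $D\subseteq\R^k$ write
$D^j=D\cap\{f<a_j\}$, and for $j\ge1$ let
\[
\rk_j(D)=\rank\big(\homo(D^{j+1},D^{j-1})\to\homo(D^{j+2},D^{j})\big).
\]

\begin{lemma}\label{lem:onto}
For $0\le j<l\le j+2$, the map $\homo(S^l,S^j)\to\homo(W^l,W^j)$ is onto.
\end{lemma}

\begin{proof}
Let $z\in W\setminus\X$. The ball $\bar B(z,d(z)/2)$ misses $Z$ and $\X$. On this
ball we therefore have $|\nabla f|>\mu/(2d)\ge\mu/(3d(z))$. So the flow of the
locally Lipschitz field $-\nabla f/|\nabla f|^2$, started at $z$, stays in the ball
up to time $\mu/6=2\eta$. It lowers $f$ at unit rate.

Write $E=\R^k$. Choose a continuous $\chi:\R\to[0,1]$ that equals $1$ on
$[a_j,\infty)$ and $0$ on $(-\infty,a_j-1]$. Let each $z\in W^l\setminus\X$ flow for
time $2\eta\chi(f(z))$, and keep $\X$ fixed. This deforms the inclusion
$(W^l,W^j)\to(E^l,E^j)$, through maps of pairs, to a map with image in $E^j$. The
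inclusion is thus zero in homology. Since $U$ and $W$ are subpolyhedra of $E$ and
the sublevel sets are open, we have the exact Mayer--Vietoris sequence
\[
\homo(S^l,S^j)\to\homo(W^l,W^j)\oplus\homo(U^l,U^j)\to\homo(E^l,E^j).
\]
Every element $(\xi,0)$ lies in the kernel of the second map, and hence in the
image of the first.
\end{proof}

\begin{proposition}\label{prop:boundary}
$b(\X)\le CN+\sum_{j\ge1}\rk_j(S)$.
\end{proposition}

\begin{proof}
The manifold $\X$ is a retract of $W^0$, and $\R^k$ is contractible. The exact
sequence of the triple $(\R^k,W,W^0)$ and excision give
\[
b(\X)-1\le\rank\homo(\R^k,W^0)\le\rank\homo(W,W^0)+\rank\homo(U,S).
\]
Let $V_j$ be the image of $\homo(W^j,W^0)$ in $\homo(W,W^0)$. These subspaces
increase with $j$ and exhaust $\homo(W,W^0)$. As $S^1=\emptyset$,
Lemma~\ref{lem:onto} gives $V_1=0$. By exactness, $V_j$ is the kernel of
$\homo(W,W^0)\to\homo(W,W^j)$. So for $j\ge1$ the dimension of $V_{j+1}/V_j$ is the
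rank of the composition
\[
\homo(W^{j+1},W^0)\to\homo(W^{j+1},W^{j-1})\to\homo(W^{j+2},W^j)\to\homo(W,W^j),
\]
which is at most $\rk_j(W)$. Finally, Lemma~\ref{lem:onto} shows that the image
defining $\rk_j(S)$ maps onto the image defining $\rk_j(W)$. Hence
$\rk_j(W)\le\rk_j(S)$.
\end{proof}

\subsection{Counting on a random boundary}

The first part of Theorem~\ref{thm:upper} follows from
Proposition~\ref{prop:boundary} and the next statement.

\begin{proposition}\label{prop:random}
For some choice of the coordinate system,
$\sum_{j\ge1}\rk_j(S)\le CN\mu^{-(k-2)/2}$.
\end{proposition}

\begin{proof}
The set $S$ is a union of at most $CN$ \emph{facets}. A facet $F$ is a
$(k-1)$-cube in which a Whitney cube of $U$ meets a Whitney cube not in $U$.
By~\eqref{eq:cubes} we can assign to $F$ an index $i$ such that $F\subset A_i$ and
the side $\ell$ of $F$ lies between $cr_i$ and $4r_i$.

Let $m$ be a power of two, and cut every Whitney cube into $m^k$ equal subcubes.
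The faces of subcubes that are not subdivided by smaller faces form a cell
complex. Triangulate it by coning each cell from its center, in order of
increasing dimension, and restrict the triangulation to $S$. Touching subcubes
have comparable sides, so each vertex lies in at most $C$ simplices. Call a vertex
\emph{interior} if it lies in a facet $F$ at distance more than $2\ell/m$ from the
boundary of $F$. Its star is then a star in the barycentric subdivision of the
grid of step $\ell/m$ on $F$. At most $CNm^{k-2}$ vertices are not interior.

Let $\tilde f$ be the piecewise linear interpolant of $f$ on $S$. By
Lemma~\ref{lem:phi}, $\nabla f$ has Lipschitz constant at most $C/\ell^2$ on $F$.
The simplices in $F$ have diameter at most $C\ell/m$, so
$|\tilde f-f|\le C/m^2$. Take the least $m$ for which this bound is below $\eta/2$.
Then $m\le C\mu^{-1/2}$. Perturb the values of $\tilde f$ at the vertices very
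slightly to make them distinct.

The map that defines $\rk_j(S)$ factors through
\[
\homo\big(\{\tilde f\le a_{j+1}+\eta/2\},\ \{\tilde f\le a_{j-1}+\eta/2\}\big).
\]
When the level passes a vertex, the sublevel set changes, up to homotopy, by
attaching a cone over the lower link of that vertex. Call a vertex
\emph{singular} if its lower link is not contractible. The rank of the group above
is at most $C$ times the number of singular vertices with values between the two
levels. Each vertex is counted for at most two values of $j$. It remains to find a
coordinate system with at most $CNm^{k-2}$ singular interior vertices.

Let $v$ be an interior vertex of $F$, and let $\nabla_F$ denote the part of a
gradient parallel to $F$. We claim that, for a constant $K=K(k)$,
\begin{equation}\label{eq:flat}
v\text{ singular}\quad\Longrightarrow\quad|\nabla_F\Phi(v)|\le Kr_i/m .
\end{equation}
If the inequality fails, then $|\nabla_Ff(v)|\ge cK/(m\ell)$. On each top simplex
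of the star of $v$, the gradient of $\tilde f$ differs from $\nabla_Ff(v)$ by at
most $C/(m\ell)$. For large $K$, the function $\tilde f$ thus increases strictly in
the direction $\nabla_Ff(v)$ on the whole star. Extend $\tilde f-\tilde f(v)$ from
the star to the hyperplane of $F$, linearly along rays from $v$. The set where
this extension is negative is the region below a continuous graph, so it is
contractible. It is also homotopy equivalent to the lower link of $v$. This
proves~\eqref{eq:flat}.

Now rotate the axes uniformly at random. Then choose the origin uniformly in an
axis-parallel cube whose side is a power of two larger than every $4r_i$. The sets
$A_i$, the function $\Phi$ and the number $m$ do not depend on these choices. Fix
$i$, one of the at most $C$ possible sides $\ell$, and one of the $k$ axes, with
direction $e$. The interior vertices of facets of side $\ell$ normal to $e$ belong
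to a lattice with spacing $\ell$ along $e$ and $\ell/(2m)$ along the other axes.
Given the rotation, this lattice is uniformly shifted, and it has at most
$Cm^{k-1}/r_i^k$ points per unit volume. Moreover $e$ is uniform on the sphere. So
the part of a fixed vector $w$ orthogonal to $e$ has length at most $s$ with
probability at most $C\min\{1,(s/|w|)^{k-1}\}$. The expected number of lattice
points in $A_i$ that satisfy the inequality in~\eqref{eq:flat} is therefore at most
\[
\frac{Cm^{k-1}}{r_i^k}\int_{A_i}
\min\Big\{1,\Big(\frac{r_i}{m|\nabla\Phi(z)|}\Big)^{k-1}\Big\}\,dz
\ \le\ Cm^{k-1}\sum_{q\ge0}2^{-q(k-1)}\,\frac{2^q}{m}\ \le\ Cm^{k-2}.
\]
The first inequality uses Proposition~\ref{prop:volume} with $t=2^q/m$, and the
second uses $k\ge3$. Summing over $i$, $\ell$ and the axes bounds the expected
number of singular interior vertices by $CNm^{k-2}$. Some coordinate system meets
this bound.
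\end{proof}

\section{Lower bound}\label{sec:lower}

We now construct hypersurfaces with many handles on which $\wlfs_\mu$ grows at
least linearly with the distance from the origin.

\begin{theorem}\label{thm:lower}
Let $0<\mu\le\frac12$, and let $n\ge1$ be an integer. There is a closed connected
smooth hypersurface $\X\subset\R^k$ with $b_1(\X)\ge cn\mu^{-(k-2)/2}$ such that
every $x\in\X$ satisfies
\[
\tfrac12\le|x|\le C2^n\mu^{-1/2}\qquad\text{and}\qquad\wlfs_\mu(x)\ge c|x| .
\]
\end{theorem}

We first build one \emph{shell} $\Y$, whose radius $R$ will be of order
$\mu^{-1/2}$. Then we nest $n$ scaled copies of it. We assume that $R\ge R_0$ for a
large constant $R_0=R_0(k)$. The auxiliary objects $\omega,\psi,T,\Gamma$ below are
fixed once, independently of $R$.

\subsection{A shell with many tunnels}

Let $\Sigma$ be the sphere of radius $R$ about the origin. Describe a point of
$\Sigma$ by its spherical distance $s$ from the north pole $Re_k$ and by its
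longitude $\theta\in\mathbb S^{k-2}$.

Choose $M\ge\max\{2,cR^{k-2}\}$ points $\theta_i\in\mathbb S^{k-2}$ at mutual
spherical distances more than $2/R$. Let $\omega$ be a smooth even function with
$\omega(0)=1$, $\omega''(0)<0$, $\omega'<0$ on $(0,1)$, and $\omega=-1$ on
$[1,\infty)$. Put $h(\theta)=\omega(R\operatorname{dist}(\theta,\theta_i))$ within
distance $1/R$ of $\theta_i$, and $h=-1$ elsewhere. Let $\psi$ be smooth, with
$\psi=0$ on $(-\infty,0]$, $\psi'>0$ on $(0,1)$, and $\psi=1$ on $[1,\infty)$. Let
$T$ be smooth and nondecreasing, with $T(t)=t$ for $t\ge-3$ and $T(t)=-4$ for
$t\le-5$. Define
\[
\rho(s)=\frac{\psi(s)s^2}{10R^2}+5\psi(s-R),\qquad
g(s,\theta)=T\big(\rho(s)\,(4h(\theta)-\rho(s))\big).
\]
Thus $g$ has $M$ ridges that leave the north pole and rise slowly until $s=R$. The
following properties are checked in Appendix~\ref{app}.

\begin{lemma}\label{lem:g}
The function $g$ is smooth on $\Sigma$, and:
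\begin{enumerate}
\item[(a)] its gradient and Hessian are bounded by $C$;
\item[(b)] $|g|\le R^{-2}$ for $s\le1$, $|g|<\frac12$ for $s\le R$, and $g=-4$ for
$s\ge R+1$;
\item[(c)] $|\nabla g|\ge c/R^2$ where $|g|\le3$ and $s\ge1$, and $|\nabla g|\ge c$
where $1\le|g|\le3$;
\item[(d)] $\{g\ge-2\}$ is a closed ball, and $\{g\ge2\}$ is a union of $M$
disjoint closed balls.
\end{enumerate}
\end{lemma}

Let $\Gamma$ be a smooth Z-shaped curve in the $(t,z)$-plane. It consists of the
ray $\{z=1,\ t\le1\}$, an arc $\{t=\gamma(z),\ |z|\le1\}$, and the ray
$\{z=-1,\ t\ge-1\}$. Here $\gamma$ is odd, $\gamma'>0$ on $[0,\frac12)$,
$\gamma(\frac12)=2$, $\gamma'<0$ on $(\frac12,1)$, and $\gamma(1)=1$. Let
$(\alpha,\beta)$ be the continuous unit normal of $\Gamma$ that equals $(0,1)$ on
the rays. Then
\begin{equation}\label{eq:signs}
\begin{gathered}
\alpha\ge0\text{ everywhere},\qquad\alpha\ge c\text{ if }|z|\le\tfrac34,\\
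\beta\ge c\text{ if }|z|\ge\tfrac34,\qquad
\beta\le-c\text{ if }|z|\le\tfrac14,\qquad
|\beta|\ge c\text{ if }|t|\le1 .
\end{gathered}
\end{equation}
Let $\delta\le\frac1{100}$ be a small constant, to be fixed in the proof of
Proposition~\ref{prop:shell}. For $x\ne0$ put $\hat x=x/|x|$, $G(x)=g(R\hat x)$,
$s(x)=s(R\hat x)$ and $z(x)=(|x|-R)/\delta$. The shell is
\[
\Y=\{x:(G(x),z(x))\in\Gamma\}.
\]
It lies within distance $\delta$ of $\Sigma$ and meets every ray from the origin.
The two sides of $\Gamma$ define two sides of $\Y$. One contains $\{z>1\}$ and the
other contains $\{z<-1\}$.

\begin{proposition}\label{prop:topology}
$\Y$ is a closed connected smooth hypersurface with $b_1(\Y)\ge M-1$. A continuous
unit normal is given by
\begin{equation}\label{eq:normal}
\nu(y)=\frac{\alpha\nabla G(y)+(\beta/\delta)\,\hat y}{L(y)},
\qquad\text{where } c\le L(y)\le C/\delta ,
\end{equation}
with constants independent of $\delta$ and $R$.
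\end{proposition}

\begin{proof}
The two terms of the numerator are orthogonal. If $|z|\ge\frac34$ or $|G|\le1$,
then $|\beta|\ge c$. Otherwise $\alpha\ge c$ and $1\le|G|\le2$, so
$|\nabla G|\ge c$ by Lemma~\ref{lem:g}(c). This bounds the length $L$ of the
numerator from below, and Lemma~\ref{lem:g}(a) bounds it from above. In particular
$(G,z)$ is transverse to $\Gamma$, so $\Y$ is smooth with the stated normal.

Consider the parts of $\Y$ where $z\ge\frac12$, $|z|\le\frac12$ and
$z\le-\frac12$. Radial projection maps them homeomorphically onto $\{g\le2\}$,
$\{|g|\le2\}$ and $\{g\ge-2\}$. These sets are connected by Lemma~\ref{lem:g}(d),
since $\dim\Sigma\ge2$. The second and third parts meet over $\{g=-2\}$, so their
union is connected. This union meets the first part in the $M$ disjoint spheres
over $\{g=2\}$. Hence $\Y$ is connected, and the Mayer--Vietoris sequence gives
$b_1(\Y)\ge M-1$.
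\end{proof}

\subsection{Slope around the shell}

In this subsection $d$, $\Pi$ and $\sigma$ refer to $\Y$. The tunnels are at
distance of order $R$ from the north pole. Nevertheless, all points of small slope
near $\Y$ are at the pole.

\begin{proposition}\label{prop:shell}
There are constants $\delta>0$ and $0<\kappa\le1$, depending only on $k$, with the
following property for all $R\ge R_0$. If $\sigma(x)\le\kappa/R^2$, then either
$d(x)\ge R/5$, or else $d(x)\ge\delta/16$ and $|x-Re_k|\le2$.
\end{proposition}

\begin{proof}
Suppose that $\sigma(x)\le\kappa/R^2\le\frac14$ and $r:=d(x)<R/5$. Let
$a=d(x,\Sigma)$. Then $|a-r|\le\delta$, and so $a\le R/4$.

First we show that $r\le5\delta$. Let $q=0$ if $|x|\le R$, and $q=2R\hat x$
otherwise. Then $|x-q|=R-a$, and $|y-q|\ge R-\delta$ for all $y\in\Y$. Some convex
combination of points $y\in\Pi(x)$ lies within $r/4$ of $x$. Averaging $|y-q|^2$
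with the same weights gives
\[
(R-\delta)^2\le r^2+\tfrac12rR+(R-a)^2\le rR+R^2-\tfrac74aR .
\]
So $\frac74a\le r+2\delta\le a+3\delta$. It follows that $a\le4\delta$ and
$r\le5\delta$.

The open ball $B(x,r)$ lies on one side of $\Y$. Hence there is a single sign
$\tau$ such that $x-y=\tau r\nu(y)$ for all $y\in\Pi(x)$. To bound $\sigma(x)$ from
below, we look for one direction along which all these normals have a positive
component.

By~\eqref{eq:normal}, the part of $\nu(y)$ orthogonal to $y$ has length at most
$C|\nabla G(y)|$. Thus $x$ is within $C\delta|\nabla G(y)|$ of a point $y'$ on the
ray through $y$ with $|y'-y|\le5\delta$. We have
$\nabla G(y')=(|y|/|y'|)\nabla G(y)$, and $\nabla G$ is $C$-Lipschitz near $\Sigma$.
For small $\delta$ we obtain
\begin{equation}\label{eq:compare}
|\nabla G(x)-\nabla G(y)|\le C\delta|\nabla G(y)|\le\tfrac14|\nabla G(y)|
\qquad\text{for all } y\in\Pi(x).
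\end{equation}
Also, $\nu(y)$ is within $C\delta$ of $\operatorname{sign}(\beta)\,\hat x$ whenever
$|\beta|\ge c$. For small $\delta$, \eqref{eq:signs} therefore gives
\begin{equation}\label{eq:vertical}
\ip{\nu(y)}{\hat x}\ge\tfrac12\ \text{ if }|z(y)|\ge\tfrac34,\qquad
\ip{\nu(y)}{\hat x}\le-\tfrac12\ \text{ if }|z(y)|\le\tfrac14 .
\end{equation}
We now fix $\delta$ so that~\eqref{eq:compare} and~\eqref{eq:vertical} hold.

Call $y\in\Pi(x)$ \emph{middle} if $|z(y)|<\frac34$. If there were no middle point,
\eqref{eq:vertical} would give $\sigma(x)\ge\frac12$. So let $y_0$ be a middle
point. Note that $|G(y_0)|\le2$.

Suppose that $s(y_0)\ge1$. By Lemma~\ref{lem:g}(c) and~\eqref{eq:compare},
$\lambda:=|\nabla G(x)|\ge c/R^2$. The unit vector $v=\nabla G(x)/\lambda$ is
orthogonal to $x$. For every $y\in\Pi(x)$ we have
$\ip v{\nabla G(y)}\ge\frac23\lambda$ by~\eqref{eq:compare}, and
$\ip vy=-\tau r\ip v{\nu(y)}$. Taking the inner product of~\eqref{eq:normal} with
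$v$ gives
\[
\Big(1+\frac{\tau r}{|y|}\cdot\frac{\beta}{\delta L(y)}\Big)\ip v{\nu(y)}
=\frac{\alpha\,\ip v{\nabla G(y)}}{L(y)} .
\]
The factor in parentheses lies in $[\frac12,\frac32]$, because
$|\beta|\le\delta L(y)$. So $\ip v{\nu(y)}\ge0$ for all $y\in\Pi(x)$. For middle
points, $\ip v{\nu(y)}\ge c_1\lambda$ with a constant $c_1>0$. Put
$u=v+\frac12c_1\lambda\hat x$. Then $|u|\le C$. Using~\eqref{eq:vertical} for the
points that are not middle, we get $\ip u{\nu(y)}\ge\frac14c_1\lambda$ for all
$y\in\Pi(x)$. Hence $\sigma(x)\ge c/R^2$, a contradiction if $\kappa$ is small.

Therefore $s(y_0)<1$, and so $|x-Re_k|\le2$. Since $|G(y_0)|\le R^{-2}$ and $y_0$
is middle, we have $|z(y_0)|\le\frac18$ for large $R_0$. If $r<\delta/16$, then
every $y\in\Pi(x)$ has $|z(y)|\le\frac14$, and~\eqref{eq:vertical} gives
$\sigma(x)\ge\frac12$. Thus $r\ge\delta/16$.
\end{proof}

\subsection{Nesting the shells}

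One shell occupies about $\log R$ dyadic scales around its pole, and each scale
costs sample points. We let $n$ shells share this cost. Translate $\Y$ so that its
center is $o=-(R-1)e_k$. The north pole of $\Sigma$ moves to $e_k$. Let $\Y_0$ be
the translate, let $\Y_j=2^j\Y_0$, and put $\X'=\Y_0\cup\dots\cup\Y_{n-1}$.

Let $y\in\Y_0$, let $a=|y-o|$, and let $\varphi$ be the angle between $y-o$ and
$e_k$. Then
\[
|y-2o|^2=(a+R-1)^2-2a(R-1)(1-\cos\varphi),
\]
so $|y-2o|\le2R-1+\delta-cR\varphi^2$. All of $\Y_1$ is at distance at least
$2R-2\delta$ from $2o$. Hence the shells are disjoint and nested, and
\begin{equation}\label{eq:gap}
d(y,\Y_1)\ge\tfrac12+cR\varphi^2 .
\end{equation}

\begin{proposition}\label{prop:nest}
There is $\kappa'=\kappa'(k)>0$ such that every $(\kappa/R^2)$-critical point $x$
of the distance to $\X'$ satisfies $d(x,\X')\ge\kappa'|x|$.
\end{proposition}

\begin{proof}
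Let $r=d(x,\X')$. Each shell separates the smaller shells from the larger ones. So
the points nearest to $x$ lie on one shell or on two consecutive shells. By scaling
we may assume that the smallest of these is $\Y_0$. Then $|x|\le2R+r$.

If all nearest points lie on $\Y_0$, Proposition~\ref{prop:shell} applies. It gives
either $r\ge R/5$, and so $|x|\le11r$, or else $|x|\le3$ and $r\ge\delta/16$. Both
cases give the claim.

Otherwise there are nearest points $y_0\in\Y_0$ and $y_1\in\Y_1$.
By~\eqref{eq:gap}, $2r\ge\frac12+cR\varphi^2$, where $\varphi$ is the angle of
$y_0$. Suppose that $r<\kappa'|x|$. For small $\kappa'$ this gives $r\le3\kappa'R$
and $\varphi\le C\sqrt{\kappa'}$, and so $\bar B(x,r)$ lies within $R/10$ of the
origin. By Lemma~\ref{lem:g}(b), in that region $\Y_0$ contains the sphere of
radius $R+\delta$ about $o$, and $\Y_1$ contains the sphere of radius $2R-2\delta$
about $2o$. The ball lies between these two spheres. Hence $y_0,y_1$ are the only
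nearest points, and $x-y_0=ru_0$, $x-y_1=-ru_1$ for the unit vectors
\[
u_0=\frac{x-o}{R+\delta+r},\qquad u_1=\frac{x-2o}{2R-2\delta-r}.
\]
Let $w$ be the part of $x$ orthogonal to $e_k$. Since $r\le R/10$, the slope at $x$
is $\frac12|u_0-u_1|\ge|w|/(8R)$. The slope is at most $R^{-2}$, so $|w|\le1$.
Now $x-o$ has length $R+\delta+r$ and a positive last coordinate. Therefore
$|x|\le3+r\le13r$, as $r\ge\frac14$. This is a contradiction for
$\kappa'<\frac1{13}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $R=\max\{R_0,\sqrt{\kappa/\mu}\}$. We first make $\X'$ connected. By
Lemma~\ref{lem:g}(b), the southern half of each shell is a single round hemisphere.
Fix two distinct rays from the origin, both close to the direction $-e_k$. Join
$\Y_j$ to $\Y_{j+1}$ by a smooth tube, along the first ray for even $j$ and along
the second for odd $j$. The radius of the tube is a small fixed multiple of $2^jR$,
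and a disc is removed at each end. After scaling by $1/(2^jR)$, the hemispheres
converge smoothly to fixed ones as $R\to\infty$. So the tubes can be chosen such
that the resulting hypersurface $\X$ has the following property: every point within
distance $c2^jR$ of the $j$th tube or of its two discs has a unique nearest point
on $\X$.

The hypersurface $\X$ is a connected sum of $n$ copies of $\Y$. Hence
$b_1(\X)\ge n(M-1)\ge cn\mu^{-(k-2)/2}$. It lies in $\frac12\le|x|\le2^{n+1}R$.

Assume that $\mu\le\kappa/R_0^2$, so that $\mu=\kappa/R^2$. Let $x'$ be
$\mu$-critical for $\X$, and let $r=d(x',\X)$. Suppose that $\bar B(x',r)$ meets the
$j$th tube or its discs. Then $r\ge c2^jR$ by the property above, while
$|x'|\le C2^jR+r$. If it meets no tube and no disc, then $x'$ has the same nearest
points on $\X$ and on $\X'$, and Proposition~\ref{prop:nest} applies. In both cases
$r\ge c|x'|$. For $x\in\X$ we get $|x-x'|\ge r\ge c(|x|-|x-x'|)$. Thus
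$\wlfs_\mu(x)\ge c|x|$.

If $\mu>\kappa/R_0^2$, then $R=R_0$ is fixed. Up to scaling, only a bounded number
of shapes occur among the sets $\X\cap\{2^{j-1}\le|x|\le2^{j+2}\}$, for all $j$ and
$n$. Therefore $\wlfs_\mu(x)\ge\lfs(x)\ge c|x|$.
\end{proof}

\section{Consequences and discussion}

Fix $0<\eps\le\frac12$ and let $\X$ be as in Theorem~\ref{thm:lower}. It meets
$O(n+\log(1/\mu))$ annuli $2^j\le|x|<2^{j+1}$, and $\wlfs_\mu\ge c2^j$ in the $j$th
annulus. Take a maximal $c\eps2^j$-separated subset of $\X$ in each annulus. The
union of these subsets is $\eps$-dense with respect to $\wlfs_\mu$, and by packing
it has at most
\begin{equation}\label{eq:size}
A_0\,(n+\log(1/\mu))
\end{equation}
points, where $A_0=A_0(k,\eps)$. The same packing argument bounds the size of
\emph{every} $\eps$-sparse subset of $\X$ by~\eqref{eq:size}.

\begin{theorem}\label{thm:main}
Let $k\ge3$ and $0<\eps\le\frac12$. There is $A=A(k,\eps)$ such
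that~\eqref{eq:main} holds for all $N\ge A$ and $0\le\mu\le\frac12$. The implied
constants depend only on $k$ and $\eps$. The lower bounds are attained by the first
Betti numbers of connected hypersurfaces.
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. Put $A=4A_0$. If
$N\ge A\log(1/\mu)$, apply Theorem~\ref{thm:lower} with
$n=\lfloor N/(2A_0)\rfloor\ge1$. Then~\eqref{eq:size} is at most $N$, and
$b_1(\X)\ge(cN/A)\mu^{-(k-2)/2}$. Otherwise $\mu<\mu':=e^{-N/A}\le\frac12$. A sample
that is $\eps$-dense with respect to $\wlfs_{\mu'}$ is also $\eps$-dense with
respect to $\wlfs_\mu$. The first case, applied to $\mu'$, gives
$b_1(\X)\ge c\,e^{(k-2)N/(2A)}$.
\end{proof}

\begin{corollary}\label{cor:nocomplex}
Let $k\ge3$ and $\eps>0$. There are $\mu_0>0$ and a closed connected smooth
hypersurface $\X\subset\R^k$ with the following property. Let $0\le\mu\le\mu_0$, and
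let $Q\subset\X$ be $\eps$-sparse with respect to $\wlfs_\mu$. Then every simplicial
complex with vertices in $Q$ has first Betti number less than $b_1(\X)$. In
particular, no map between two such complexes has rank $b_1(\X)$ on $\homo_1$.
\end{corollary}

\begin{proof}
We may assume $\eps\le\frac12$. Apply Theorem~\ref{thm:lower} with $n=1$ and a small
$\mu_0$. The set $Q$ is also $\eps$-sparse with respect to $\wlfs_{\mu_0}$.
By~\eqref{eq:size} it spans $O(\log^2(1/\mu_0))$ edges, while
$b_1(\X)\ge c\mu_0^{-1/2}$.
\end{proof}

\paragraph*{The place of the lean feature size.}
A $\frac12$-critical point sees two of its nearest points at an angle of at least
$\arccos\frac14>\frac{2\pi}5$. So by~\cite[Proposition~2.7]{DDW}, for a sufficiently
dense input, the lean feature size used by \textsc{LeanTopo} is at most
$2\,\wlfs_{1/2}$. The algorithm thus works at the end of~\eqref{eq:main} where the
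homology per point is bounded. Corollary~\ref{cor:nocomplex} shows that no
adjustment of its constants, and no other simplicial complex, allows the lean
feature size to be replaced by a function bounded below by a fixed multiple of
$\wlfs$.

The gap is exponential. Take $n=1$ in Theorem~\ref{thm:lower}. Any vertex set that
supports the first homology, including the output of \textsc{Lean} on a sufficiently
dense input, has size at least a power of $1/\mu$. Samples that are $\eps$-sparse
with respect to $\wlfs$ have $O(\log(1/\mu))$ points.

\paragraph*{Extensions.}
We close with two questions that our results leave open.

\textbf{Higher codimension:} Theorem~\ref{thm:upper} holds in every codimension,
but we have shown it to be tight only for hypersurfaces. Moving a point orthogonally
away from a flat that contains $\X$ keeps its nearest points and does not decrease
its slope. So $\wlfs_\mu$ is unchanged when $\R^{s+1}$ is included in $\R^k$. For
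manifolds of dimension $s\ge2$ in $\R^k$, the exponent of $1/\mu$ therefore lies
between $(s-1)/2$ and $(k-2)/2$. We do not know whether it depends on $k$.

\textbf{Varying density:} We have kept $\eps$ fixed, as a method without parameters
must. Theorem~\ref{thm:upper} bounds the Betti numbers but does not compute them. It
would be useful to know the joint dependence of~\eqref{eq:main} on $\eps$ and $\mu$,
and the exact base of the exponential at $\mu=0$.

\appendix
\section{Deferred Proofs}\label{app}

\paragraph{Proof of the second part of Theorem~\ref{thm:upper}.}
Since $\wlfs_\mu\le\wlfs$, the sample is $\frac12$-dense with respect to $\wlfs$. Let
$\X_1$ be a component of $\X$, and let $w>0$ be the minimum of $\wlfs$ on $\X_1$. If
$\X\ne\X_1$, the midpoint of a closest pair between $\X_1$ and $\X\setminus\X_1$ is
critical, so these two sets are at least $2w$ apart. A point of $\X_1$ where
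$\wlfs=w$ has a sample point within $w/2$, which must lie in $\X_1$. Hence there are
at most $N$ components.

Within distance $w/2$ of $\X_1$, the nearest points on $\X$ and on $\X_1$ agree. So
the distance to $\X_1$ has no critical value in $(0,w/2]$. The isotopy
lemma~\cite{Gro} states that an inclusion of offsets is a homotopy equivalence if
the closed interval between their positive radii contains no critical value.
Together with the tubular neighborhood theorem, it shows that $\X_1$ includes into
its $w/2$-offset by a homotopy equivalence. This inclusion factors through the union
of those cubes of a grid, of diameter $w/2$, that meet $\X_1$. Therefore
$b(\X_1)\le C(1+\diam\X_1/w)^k$.

The closed sets $\{x\in\X_1:|x-p|\le\frac12\wlfs(x)\}$, $p\in P$, cover $\X_1$. On
each of them the $1$-Lipschitz function $\wlfs$ varies by a factor of at most $3$. As
$\X_1$ is connected, any two of its points are joined by a chain of at most $N$ of
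these sets. It follows that $\wlfs\le3^Nw$ on $\X_1$ and $\diam\X_1\le N3^Nw$.
Summing over the components gives $b(\X)\le CN(N3^N)^k\le C^N$.\qed

\paragraph{Proof of Lemma~\ref{lem:g}.}
We have $\rho\le1/(10R^2)$ for $s\le1$, $\rho\le\frac1{10}$ for $s\le R$, and
$\rho\ge5$ for $s\ge R+1$. Since $|h|\le1$, this gives (b). In particular $g$ is
constant near the south pole. It is smooth at the north pole because $\rho$ vanishes
there to infinite order. From now on let $0<s\le R+1$. The parallel at distance $s$
has radius $R\sin(s/R)$, which is comparable to $s$.

On $\mathbb S^{k-2}$, the gradient of $h$ is bounded by $CR$ and its Hessian by
$CR^2$. As a function on $\Sigma$, $h$ therefore has gradient at most $CR/s$ and
Hessian at most $CR^2/s^2$. Also $\rho\le Cs^2/R^2$, $0<\rho'\le Cs/R$ and
$|\rho''|\le C$. In particular the Hessian of $\rho$ on $\Sigma$ is bounded. The
product and chain rules give (a).

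For (c), note that $g=\rho(4h-\rho)$ where $|g|\le3$. If $|h|\ge0.9$, then
\[
(\partial g/\partial\rho)^2=16h^2-4g\ge0.96,
\]
so $|\nabla g|\ge c\rho'$. If $|h|<0.9$, the gradient of $h$ on $\mathbb S^{k-2}$ has
length at least $cR$. The parallel has radius at most $R$, so $|\nabla g|\ge c\rho$.
In both cases $|\nabla g|\ge c\min\{\rho,\rho'\}$. For $s\ge1$ this is at least
$c/R^2$. If $1\le|g|\le3$, then $0.2\le\rho\le2+\sqrt7<4.7$. The first term of $\rho$
is at most $0.11$ for large $R$, so $0.01\le\psi(s-R)\le0.94$. On this range
$\psi'\ge c$. Hence $\min\{\rho,\rho'\}\ge c$.

For (d), we have $\{g\ge-2\}=\{\rho(s)\le2h+\sqrt{4h^2+2}\}$. Since $\rho'>0$, this
set has the form $\{s\le s_0(\theta)\}$ for a smooth positive function $s_0$, so it
is a ball. At a critical point of $g$ with $g\ge2$ we have $h>0$, $\nabla h=0$ and
$\rho=2h$. Thus $\theta=\theta_i$ for some $i$, and $\rho=2$. These $M$ points are
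nondegenerate maxima with value $4$. By Morse theory, $\{g\ge2\}$ is a union of $M$
disjoint closed balls.\qed

\end{document}
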